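# THE EXACT PRICE OF ADAPTATION FOR WAVELET SHRINKAGE UNDER UNKNOWN GAUSSIAN CORRELATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wavelet coefficients are observed in Gaussian noise whose variances are known and change geometrically with level, as in the sequence models for long range dependence and homogeneous inverse problems. The correlations are unknown and need not be stationary or mixing. Only a lower bound $m$ on the effective number of independent coefficients per level is given, and $m=0$ leaves the correlations unrestricted. For Besov bodies in the dense zone we find, with its exact asymptotic constant, the smallest worst case squared error risk of an adaptive estimator, meaning one whose risk at zero has nearly parametric order. It is the larger of the minimax risk for independent noise and the greatest energy of a signal that a large deviation of the noise can imitate. One estimator, combining a pretest with a modified unbiased risk criterion, attains it on all these bodies. Adaptation over all of them is free if and only if $m$ outgrows every power of $\log(1/\epsilon)$, where $\epsilon$ is the noise level. For unrestricted correlations, soft thresholding at fixed logarithmic thresholds is the best adaptive estimator, constant included.

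*Key words and phrases:* Adaptation, Besov body, Brascamp–Lieb inequality, correlated data, effective sample size, linear inverse problems, minimax constant, pretest, unbiased risk estimate.

## 1. Introduction

Consider the wavelet sequence model

$$y_{jk}=\theta_{jk}+\epsilon_jz_{jk},\qquad \epsilon_j=\epsilon\,2^{j(\beta-1)/2},\qquad j\ge0,\quad k=1,\dots,2^j,\tag{1}$$

where $\epsilon$ and $\beta>0$ are known and $(z_{jk})$ is a centred Gaussian array with unit variances. White noise has $\beta=1$. Long range dependence leads to $\beta<1$ (Wang (1996), Johnstone and Silverman (1997)), and the wavelet vaguelette decomposition of an ill-posed problem leads to $\beta>1$ (Donoho (1995)). In the last two cases the $z_{jk}$ are correlated.

The risk of a fixed co-ordinatewise rule does not depend on the correlations, and Stein's estimate of that risk (SURE) is unbiased whatever they are. A rule tuned from the data is another matter. Johnstone (1999) proved that the hybrid of SURE and a pretest, due to Donoho and Johnstone (1995), attains the minimax threshold risk when each level is stationary and rapidly mixing. This leaves two questions. How much dependence can adaptation tolerate, and what is lost when there is more? We answer both, with exact constants, in the dense zone of the Besov scale.

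The closest later work is as follows. Zhang (2005) attained the exact minimax risk adaptively for independent noise with $\beta=1$. Johnstone and Paul (2014) obtained exact adaptive rates in inverse problems whose correlation matrices have bounded eigenvalues. Strong dependence has been studied for a single vector of means. Kotekal and Gao (2023) treat sparse means in equicorrelated noise. Han and Zhang (2026) obtain rates for empirical Bayes estimation of a prior under general correlation, governed by an effective sample size, using the Gaussian Brascamp–Lieb inequality that we also use. Our lower bounds follow the change of measure idea of Lepski (1990) and Brown and Low (1996), which gives exact constants in pointwise estimation (Lepski and Spokoiny (1997)).

### 1.1. Noise classes and notation

Put $L=\log(1/\epsilon)$, $\ell=(\log L)^2$ and $j_0=\lceil\ell^2\rceil$. All limits are as $\epsilon\to0$. For $m=m_\epsilon\in[0,e^\ell]$, let $\mathcal V_m$ be the set of correlation matrices $V$ of the array $z$ such that

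$$m\operatorname{Var}\Big(\sum_{j\ge j_0}\sum_ka_{jk}z_{jk}\Big)\le\sum_{j\ge j_0}2^j\sum_ka_{jk}^2\tag{2}$$

for all finitely supported $a$. Write $\bar m=\max(m,1)$.

We regard $m$ as an effective sample size per level. The bound (2) is attained when the levels are independent and each consists of $m$ independent blocks of equal size, with identical noise inside a block. The class $\mathcal V_0$ is unrestricted, and every $\mathcal V_m$ contains the identity. Values of $m$ above $e^\ell$ would only give subclasses of $\mathcal V_{e^\ell}$.

Let $V_j$ be the correlation matrix of level $j$. By Cauchy–Schwarz, (2) holds whenever $m\sum_{j\ge j_0}2^{-j}\|V_j\|\le1$, whatever the dependence between levels. Hence $\mathcal V_{e^\ell}$ eventually contains any noise with $\|V_j\|=O(2^{j(1-\delta)})$ for some $\delta>0$. In particular it contains the noise of Johnstone's Model S, where $\|V_j\|$ is bounded.

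The parameter sets are the Besov bodies

$$\Theta=\big\{\theta:\ \big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_j\big\|_q\le C\big\},\qquad 0<p,q\le\infty,\quad 0<C<\infty.$$

With $\Delta=(1/p-1/2)_+$, the *dense zone* is $s>\beta\Delta$, and we assume this throughout. Set

$$r=\frac{s}{s+\beta/2},\qquad\chi=\frac{s}{s-\beta\Delta},\qquad R_m(\hat\theta,\Theta)=\sup_{V\in\mathcal V_m}\sup_{\theta\in\Theta}E_{\theta,V}\|\hat\theta-\theta\|_2^2.$$

Let $R_I=R_I(\epsilon,\Theta)$ be the minimax risk over all estimators when the $z_{jk}$ are independent. Clearly $R_m(\hat\theta,\Theta)\ge R_I$ for every $\hat\theta$. If $\Theta$ is known, a fixed co-ordinatewise rule attains the order $R_I\asymp\epsilon^{2r}$ for every $m$ (Lemma 7).

We call $\hat\theta$ *adaptive* if $R_m(\hat\theta,\{0\})\le\epsilon^{2-o(1)}$. This is a weak requirement. Since $r\to1$ as $s\to\infty$, it holds for any estimator that achieves the correct power of $\epsilon$ on bodies of every smoothness.

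Define a real number $j_*$ by $2^{j_*(s+\beta/2)}=C/\epsilon$, and for real $j$ put

$$v_j=\epsilon^22^{\beta j},\qquad t_j=\sqrt{2\beta\log 2^j},\qquad\rho_j=2^{-(j-j_*)(s+\beta/2)}.$$

Thus $v_j$ is the total noise variance at level $j$. Write $v_*=v_{j_*}=C^{2(1-r)}\epsilon^{2r}$ and $t=t_{j_*}$. Then $e^{t^2/2}=v_*/\epsilon^2$ and $t^2/(2L)\to\tau:=2(1-r)$.

For a law $\nu$ on $\mathbb R$, let $|\nu|_p$ be the $L_p$ norm of a variable with that law. Let $I(\nu)$ be the Kullback–Leibler divergence of $\nu*N(0,1)$ from $N(0,1)$. Let $\mathcal P$ be the set of sequences $\pi=(\pi_j)$ of symmetric laws with $\|(|\pi_j|_p/\rho_j)_j\|_q\le1$. Then $\theta\in\Theta$ exactly when the symmetrized empirical laws of the vectors $\mu_j=\theta_j/\epsilon_j$ form a member of $\mathcal P$. The quantity that governs adaptation is

$$W=\sup\Big\{\sum_jv_j|\pi_j|_2^2:\ \pi\in\mathcal P,\ \ |\pi_j|_\infty\le t\text{ for all }j,\ \ m\sum_jI(\pi_j)\le t^2/2\Big\}.\tag{3}$$

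The last constraint is void if $m=0$. Informally, $W$ is the largest energy of a signal that noise alone imitates with probability $\epsilon^2/v_*$. An adaptive estimator is obliged to ignore such a signal.

### 1.2. The estimator

Write $x_{jk}=y_{jk}/\epsilon_j=\mu_{jk}+z_{jk}$. Let ave denote the average over $k$, let $Z$ be standard normal, and let $\eta_a(x)=\operatorname{sgn}(x)(|x|-a)_+$. Let $j_1$ be the largest integer with $v_{j_1}\le1$.

Put $n=\lfloor\ell^{1/4}\rfloor$ and consider the grid $n^{-1}\mathbb Z\cap[-n,n]$. Let $\Psi$ consist of the continuous functions that map the grid into itself, are linear between grid points, and are constant on each side of $[-n,n]$.

*The pretest.* Let $H_{j,a}(x)=(|x|\wedge t_j-a)_+$. The family $\mathcal F_j$ consists of the even members of $\Psi$ and the functions $uH_{j,a}^2/2$, where $a\in\{0,1,\dots,\lceil\ell\rceil\}$ and $u$ is a multiple of $e^{-\ell}$ in $(0,1-1/\ell]$. Put

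$$T_j=m\max_{f\in\mathcal F_j}\big\{\operatorname{ave}f(x_{jk})-\log Ee^{f(Z)}\big\}\ \ge0.$$

Let $\hat J$ be the largest integer $i\in[j_0,j_1]$ with

$$\sum_{i\le j\le i+2\ell^2}T_j\ge t_i^2/2,\tag{4}$$

and let $\hat J=j_0$ if there is none.

*The choice of rule.* Let $\mathcal G$ consist of the rules $x+\psi(x)$, $\psi\in\Psi$, and $\eta_1,\dots,\eta_{\lceil\ell^2\rceil}$. With $\lambda=\ell^{-3}$, define

$$U_j(g)=\operatorname{ave}\Big\{(g(x_{jk})-x_{jk})^2-\frac2\lambda\log\big(1-\lambda g'(x_{jk})\big)\Big\}.\tag{5}$$

As $\lambda\to0$ this becomes SURE, up to an additive constant. The default rule at level $j$ is $g_j^0=\eta_{t_j}$. It has penalty zero, and each $g\in\mathcal G$ has penalty

$$\operatorname{pen}_j(g)=\ell^5\big(1+(j-\hat J)_+\big)/\bar m.$$

For $j_0\le j\le j_1$, let $\hat g_j$ minimize $U_j+\operatorname{pen}_j$ over $\mathcal G\cup\{g_j^0\}$. At other levels let $\hat g_j=g_j^0$. Finally, put $\theta^*_{jk}=\epsilon_j\hat g_j(x_{jk})$. This estimator depends only on $\epsilon$, $\beta$ and $m$.

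For small $\epsilon$, all the rules have Lipschitz constant at most $\ell$. Also $\log|\mathcal G|\le\ell$ and $\log|\mathcal F_j|=O(\ell)$.

### 1.3. Main results

**Theorem 1.** *In model (1), let $m=m_\epsilon\in[0,e^\ell]$ be arbitrary. Then $\theta^*$ is adaptive, and the following hold for every Besov body with $s>\beta\Delta$.*

*(a) $R_m(\theta^*,\Theta)\le(1+o(1))\max(R_I,W)$.*

*(b) Every adaptive estimator satisfies $R_m(\hat\theta,\Theta)\ge(1-o(1))\max(R_I,W)$.*

*(c) The price of adaptation has order*
$$\frac{\max(R_I,W)}{R_I}\asymp1+\Big(\frac{L}{\bar m^{1/\chi}}\Big)^r,$$
*and it tends to one if $m/L^\chi\to\infty$.*

So one adaptive estimator is asymptotically best on all these bodies at once. Its risk is a maximum and not a sum: dependence costs nothing, even in the constant, until $W$ overtakes $R_I$. The critical effective sample size has order $L$ for $p\ge2$, and the larger order $L^\chi$ for $p<2$.

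**Corollary 2.** *An estimator with $R_m(\hat\theta,\Theta)=O(R_I)$ for every body in the dense zone exists if and only if $\log m/\log L\to\infty$. In that case $R_m(\theta^*,\Theta)\sim R_I$ for every such body.*

The levels that matter contain a power of $1/\epsilon$ coefficients, so the condition allows almost complete dependence. Moreover $R_I$ is at most the minimax threshold risk. Taking $m=e^\ell$ therefore gives $\theta^*$ the risk bounds of Theorems 1 and 6 of Johnstone (1999), with stationarity and mixing replaced by $\|V_j\|=O(2^{j(1-\delta)})$.

At the other extreme, tuning from the data cannot improve the worst case.

**Corollary 3.** *For unrestricted correlations ($m=0$), soft thresholding of $y_{jk}$ at $\epsilon_j\sqrt{2\beta\log2^j}$ is adaptive. On every body in the dense zone its maximum risk is $(1+o(1))W\asymp(\epsilon^2L)^r$, and no adaptive estimator has asymptotically smaller maximum risk.*

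For $\beta>1$ these are thresholds of the form proposed by Abramovich and Silverman (1998). For $m=0$ and $q=\infty$, formula (3) reduces to $W=\sum_jv_j\min(t^2,t^{2-\bar p}\rho_j^{\bar p})$, where $\bar p=p\wedge2$.

*Outline of paper.* Section 2 collects properties of the noise classes and of sums over levels. Section 3 gives oracle inequalities for (5) under arbitrary correlation. Section 4 analyses the pretest, and Section 5 proves the main results. Section 6 discusses stationary noise and the scope of the theorem. Two proofs are deferred to the Appendix.

## 2. Properties of the Sequence Model

Implied constants, and $c>0$, may depend on $\beta$ and $\Theta$. They never depend on $V$ or $\theta$.

### 2.1. Sums of functions of the noise

We use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if $(z_i)$ is a finite centred Gaussian vector with unit variances and covariance at most $\operatorname{diag}(p_i)$, then $E\prod F_i(z_i)\le\prod(EF_i(Z)^{p_i})^{1/p_i}$ for measurable $F_i\ge0$.

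**Lemma 4.** *For $V\in\mathcal V_m$, and sums over finitely many levels $j\ge j_0$,*

$$E\exp\Big\{m\sum_j\operatorname{ave}f_{jk}(z_{jk})\Big\}\le\exp\Big\{m\sum_j\operatorname{ave}\log Ee^{f_{jk}(Z)}\Big\},\tag{6}$$

$$\operatorname{Var}\Big\{m\sum_j\operatorname{ave}f_{jk}(z_{jk})\Big\}\le m\sum_j\operatorname{ave}\operatorname{Var}f_{jk}(Z).\tag{7}$$

*For a single level, both hold with $\bar m$ in place of $m$.*

*Proof.* We may assume $m>0$. For (6), take $p_{jk}=2^j/m$ and $F_{jk}=\exp(f_{jk}/p_{jk})$. For (7), apply (6) to $uf_{jk}$ with $f_{jk}$ bounded and centred, and compare the terms in $u^2$. Then approximate in $L_2$. The last assertion holds because $\|V_j\|\le2^j$ always. ∎

### 2.2. Sums over levels

For $\pi\in\mathcal P$, let $X_j\sim\pi_j$ be independent of $Z$. Then $E(X_j^2\wedge a^2)\le a^{2-\bar p}\rho_j^{\bar p}$.

Put $\vartheta=2(1-r)/\bar p$. In the dense zone $1-\vartheta=r/\chi>0$. Hence $v_j$ increases geometrically and $v_j\rho_j^{\bar p}$ decreases geometrically. Evaluating at the crossing point gives, for $a,b>0$,

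$$\sum_jv_j\min(b,\,a^{2-\bar p}\rho_j^{\bar p})\lesssim v_*\,b^{1-\vartheta}a^{(2-\bar p)\vartheta}.\tag{8}$$

For $a=t$ and $b=t^2/\bar m$, the crossing point $j^\dagger$ solves $\rho_{j^\dagger}=t\bar m^{-1/\bar p}$. It satisfies $|j^\dagger-j_*|=O(\ell)$, and the value there is

$$w=v_{j^\dagger}t^2/\bar m=v_*\big(t^2/\bar m^{1/\chi}\big)^r.\tag{9}$$

Define the clipped energies and a window of levels by

$$e_j=E(X_j^2\wedge t_j^2),\qquad\mathcal E(\pi)=\sum_jv_je_j,\qquad\mathcal J=\{j:|j-j_*|\le\ell^2\}.$$

We have $t_j^2/t^2=j/j_*$, which tends to one uniformly on $\mathcal J$, and

$$e_j\le(t_j/t)^{2-\bar p}\,(t^2/\bar m)\,2^{-(j-j^\dagger)\beta/\vartheta}.\tag{10}$$

Together with $e_j\le t_j^2$, this gives, uniformly in $\pi\in\mathcal P$ and $K\ge0$,

$$\sum_{j>j^\dagger+K}v_je_j\lesssim2^{-cK}w,\qquad\sum_{j\notin\mathcal J}v_je_j=o(v_*+w),\qquad\mathcal E(\pi)\lesssim v_*L^r.\tag{11}$$

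For the last bound, split the sum at the point $j^\dagger$ that corresponds to $\bar m=1$.

We also need a deterministic version of (3):

$$W_0=\sup\Big\{\|\theta\|_2^2:\ \theta\in\Theta,\ \ |\mu_{jk}|\le t,\ \ m\sum_j\operatorname{ave}\mu_{jk}^2\le t^2\Big\}.$$

Since $I(\nu)\le|\nu|_2^2/2$ by convexity, $W_0\le W$. Also $W_0\asymp w$. The upper bound is (8). For the lower bound use only level $j=\lfloor j^\dagger\rfloor$. Take $\lfloor2^j/\bar m\rfloor$ entries $\mu_{jk}=t$ if $p\le2$, and all entries equal to $t/\sqrt{\bar m}$ if $p>2$.

## 3. Oracle Inequalities under Arbitrary Correlation

Consider one level and drop its index. Thus $x\sim N_d(\mu,V)$, where $V$ has unit diagonal and $\|V\|\le d/\bar m$. For a rule $g$ put

$$\mathcal L(g)=\operatorname{ave}(g(x_k)-\mu_k)^2,\qquad R(g)=E\mathcal L(g),\qquad D(g)=E\operatorname{ave}g'(x_k)^2.$$

Also put $N(g)=R(g)+D(g)$ and $Q(g)=U(g)-\operatorname{ave}z_k^2$. Minimizing $U$ is the same as minimizing $Q$.

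**Lemma 5.** *Let $g$ have Lipschitz constant $\Lambda\le1/(2\lambda)$. Then*

$$(1-\lambda)\mathcal L(g)=Q(g)+\frac{2\xi(g)}{\lambda\bar m},\qquad\text{where }Ee^{\xi(g)}\le1.\tag{12}$$

*Moreover,*

$$EQ(g)\le R(g)+2\lambda D(g),\qquad\operatorname{Var}(Q-\mathcal L)(g)\le\frac{10N(g)}{\bar m},\qquad\operatorname{Var}\mathcal L(g)\le\frac{4\Lambda^2R(g)}{\bar m}.$$

*Proof.* Put $h_k(z)=g(\mu_k+z)-\mu_k$. Suppressing arguments,

$$Q=\operatorname{ave}\{h^2-2zh-(2/\lambda)\log(1-\lambda h')\}.$$

So the identity in (12) holds with

$$\xi(g)=\bar m\operatorname{ave}\{\lambda zh-\lambda^2h^2/2+\log(1-\lambda h')\}.$$

The map $z\mapsto z-\lambda h(z)$ is an increasing bijection of $\mathbb R$. With $\phi$ the normal density,

$$E\big[(1-\lambda h')e^{\lambda Zh-\lambda^2h^2/2}\big]=\int\phi(z-\lambda h)(1-\lambda h')\,dz=1.$$

This is the one-dimensional case of the formula of Ramer (1974). Now (6) gives $Ee^{\xi}\le1$.

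Next, $-(2/\lambda)\log(1-\lambda h')-2h'$ lies between $0$ and $2\lambda h'^2\le|h'|$. Stein's (1981) identities give $E(Zh-h')=0$ and $E(Zh-h')^2=Eh^2+Eh'^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}h^2\le4\Lambda^2Eh^2$. The remaining assertions follow from these facts and (7). ∎

Since $E\max_g\xi(g)$ is at most the logarithm of the number of rules, we obtain a finite sample bound that requires no mixing.

**Proposition 6.** *Let $0<\lambda<1$, and let $\hat g$ minimize $U$ over a finite family $\mathcal G'$ of rules with Lipschitz constants at most $1/(2\lambda)$. Then*

$$(1-\lambda)E\mathcal L(\hat g)\le\min_{g\in\mathcal G'}\{R(g)+2\lambda D(g)\}+\frac{2\log|\mathcal G'|}{\lambda\bar m}.$$

The penalty in $\theta^*$ is random, so we need two pathwise versions for $j_0\le j\le j_1$. Both use the bound $E(Y-b)_+\le EY^2/(4b)$ for $b>0$.

1°. *Comparison with any rule.* For $g\in\mathcal G\cup\{g_j^0\}$,

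$$(1-\lambda)\mathcal L_j(\hat g_j)\le R_j(g)+3\lambda N_j(g)+\operatorname{pen}_j(g)+Y_j(g),\qquad EY_j(g)\lesssim\ell^5/\bar m.\tag{13}$$

This follows from Lemma 5 and the definition of $\hat g_j$, with

$$Y_j(g)=\big(Q_j(g)-EQ_j(g)-\lambda N_j(g)\big)_++\frac{2}{\lambda\bar m}\max_{\tilde g\in\mathcal G\cup\{g_j^0\}}\xi_j(\tilde g)_+\ \ge0.$$

2°. *Comparison with the default.* Put

$$\zeta_j(i)=\frac2{\lambda\bar m}\Big(\max_{g\in\mathcal G}\xi_j(g)-\frac{\ell^2}4\big(1+(j-i)_+\big)\Big)_+.$$

Then

$$(1-\lambda)\mathcal L_j(\hat g_j)\le\mathcal L_j(g_j^0)+\Big((Q_j-\mathcal L_j)(g_j^0)-\frac{\ell^5}{2\bar m}\Big)_++\zeta_j(\hat J).\tag{14}$$

This is trivial if the default is chosen. Otherwise $Q_j(\hat g_j)+\operatorname{pen}_j(\hat g_j)\le Q_j(g_j^0)$, and we apply (12) after splitting the penalty in half. By Lemma 5, the first two terms on the right have total expectation at most $2N_j(g_j^0)$.

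3°. *Soft thresholding.* For $a\ge1$,

$$R(\eta_a)\le\operatorname{ave}\min(\mu_k^2,1+a^2)+O(a^{-3}e^{-a^2/2}),\qquad D(\eta_a)\le\operatorname{ave}\min(\mu_k^2,1)+e^{-(a-1)^2/2}.\tag{15}$$

The first bound is from Donoho and Johnstone (1994). For the second, separate the cases $|\mu_k|\le1$ and $|\mu_k|>1$.

Let $\pi$ be the sequence of symmetrized empirical laws attached to $\theta$. Then (15) gives

$$\begin{aligned}v_jR_j(g_j^0)&\le(1+t_j^{-2})v_je_j+O(\epsilon^2j^{-3/2}),&&j\ge j_0,\\ v_jN_j(g_j^0)&\le3v_je_j+\epsilon^{2-o(1)},&&j_0\le j\le j_1.\end{aligned}\tag{16}$$

The levels $j<j_0$ have total risk at most $\sum_{j<j_0}v_j(1+t_j^2)=\epsilon^{2-o(1)}$.

Finally, $\mathcal G$ is rich enough to reach $R_I$. The next lemma is a version of the minimax Bayes argument of Donoho and Johnstone (1998) and Zhang (2005). It is proved in the Appendix.

**Lemma 7.** *We have $R_I\asymp v_*$, and a fixed co-ordinatewise rule has maximum risk $O(v_*)$ over $\Theta$. Uniformly in $\theta\in\Theta$,*

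$$\sum_{j_0\le j\le j_*+\ell^2}v_j\min_{g\in\mathcal G}\{R_j(g)+3\lambda N_j(g)\}\le R_I+o(v_*).$$

## 4. Analysis of the Pretest

### 4.1. False alarms

Put $j_+=j^\dagger+(\log_2L)/(2\beta)$. Then $j_+=j_*+O(\ell)$ and

$$v_{j_+}/\bar m\asymp wL^{-1/2}.\tag{17}$$

**Lemma 8.** *Uniformly over $\theta\in\Theta$, $V\in\mathcal V_m$ and $j_+<i\le j_1$, we have $P(\hat J=i)\le2^{-\beta i}\epsilon^{-o(1)}$.*

*Proof.* Each $f\in\mathcal F_j$ is even and satisfies $f(x)-\inf f\le2n+(1-1/\ell)x^2/2$. Hence

$$\frac{Ee^{f(\mu+Z)}}{Ee^{f(Z)}}=e^{-\mu^2/2}\,\frac{E[e^{f(Z)}\cosh\mu Z]}{Ee^{f(Z)}}\le1+e^{2n}\ell^{1/2}\big(e^{\ell\mu^2/2}-1\big)\le\exp\big(e^{2n}\ell^{3/2}\mu^2/2\big).$$

The ratio is also at most $\exp(2n+t_j^2/2)$. Its logarithm is therefore at most $L^{o(1)}(\mu^2\wedge t_j^2)$.

There are $e^{O(\ell^3)}$ ways to choose test functions on the window in (4). Summing (6) over these choices and using Markov's inequality gives

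$$P(\hat J=i)\le e^{-t_i^2/2}\exp\Big\{O(\ell^3)+L^{o(1)}\,m\sum_{i\le j\le i+2\ell^2}e_j\Big\}.$$

On this window $t_j\lesssim t$. So (10) and $i>j_+$ give $m\sum e_j\lesssim L^{1-c}$, and the expression in braces is $o(L)$. ∎

### 4.2. Signals that escape detection

Given $\pi\in\mathcal P$ and $f_j\in\mathcal F_j$ for $j\in\mathcal J$, put

$$G=m\sum_{j\in\mathcal J}\big\{Ef_j(X_j+Z)-\log Ee^{f_j(Z)}\big\},\qquad S=m\sum_{j\in\mathcal J}Ef_j'(X_j+Z)^2.$$

Let $\pi=\pi^\epsilon$ vary along a sequence $\epsilon\to0$. Call it *visible* if, for some $\delta>0$, the $f_j$ can be chosen so that $G\ge(1+\delta)t^2/2$ and $S=O(G)$.

Let $A=\{\hat J\ge j_*-\ell^2\}$. If the laws attached to $\theta^\epsilon$ are visible, then

$$P(A^c)=O(1/L).\tag{18}$$

Indeed, for $i=\lceil j_*-\ell^2\rceil$ the sum in (4) dominates a variable with mean $G$. That variable has variance at most $S$, by (7) and the Poincaré inequality. Since $t_i\le t$, Chebyshev's inequality gives (18).

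Call a sequence $\epsilon\to0$ *standard* if $m/L\to\kappa\in[0,\infty]$ and $j_*-\lfloor j_*\rfloor$ converges. Every sequence has a standard subsequence. Along a standard sequence, $v_j/v_*\to\bar v_i$ and $\rho_j\to\bar\rho_i$ for $j=\lfloor j_*\rfloor+i$.

The *critical case* is $p\ge2$ with $0<\kappa<\infty$. In that case put

$$W^\flat=v_*\sup\Big\{\sum_i\bar v_i|\nu_i|_2^2:\ \big\|(|\nu_i|_p/\bar\rho_i)_i\big\|_q<1,\ \ \kappa\sum_iI(\nu_i)<\tau\Big\},\tag{19}$$

where the supremum is over finite families of symmetric laws with bounded support. In all other cases put $W^\flat=W_0$.

**Proposition 9.** *Along a standard sequence the following hold.*

*(i) If $\pi^\epsilon\in\mathcal P$ has no visible subsequence, then $\mathcal E(\pi^\epsilon)=O(v_*+w)$ and $\mathcal E(\pi^\epsilon)\le W^\flat+o(v_*+w)$.*

*(ii) $W=W^\flat+o(v_*+w)$, and $v_*+W\asymp v_*+w$.*

The proof is in the Appendix.

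## 5. Proof of Theorem 1

It suffices to argue along standard sequences. Part (c) follows from Lemma 7, Proposition 9(ii) and (9). In particular, terms that are $o(v_*+w)$ are negligible in (a) and (b).

### 5.1. Upper bound

Take arbitrary $\theta^\epsilon\in\Theta$ and $V^\epsilon\in\mathcal V_m$, and let $\pi$ be attached to $\theta^\epsilon$. By (11) and (16), the levels $j<j_0$ and $j>j_1$ contribute $o(v_*+w)$.

*High levels, $j_+<j\le j_1$.* Apply (14). Its first two terms contribute $o(w)+\epsilon^{2-o(1)}$, by (11) and (16). For the third, put $\zeta(i)=\sum_{j_0\le j\le j_1}v_j\zeta_j(i)$, which is increasing in $i$.

Since $P(\max_{\mathcal G}\xi_j>u)\le e^{\ell-u}$, for each fixed integer $k\ge1$ we have

$$\|\zeta_j(i)\|_{L_k}\lesssim\ell^3\bar m^{-1}e^{-\ell^2(j-i)_+/(4k)},\qquad\text{so that}\qquad\|\zeta(i)\|_{L_k}\lesssim\ell^3v_i/\bar m.$$

Use Hölder's inequality, (17), Lemma 8 and the bound $2^{\beta i}\le\epsilon^{-2}$ for $i\le j_1$. They give

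$$E\zeta(\hat J)\le E\zeta(\lfloor j_+\rfloor)+\sum_{j_+<i\le j_1}\|\zeta(i)\|_{L_k}P(\hat J=i)^{1-1/k}\le o(w)+\epsilon^{2-2/k-o(1)}.$$

Choose $k$ with $1-1/k>r$. The high levels then contribute $o(v_*+w)$.

*Middle levels, $j_0\le j\le j_+$.* On $A$, apply (13) with the nonrandom minimizers in Lemma 7. Their penalties are $O(\ell^7/\bar m)$ on this event. On $A^c$, apply (13) with the default rules and use (16).

By (17), the penalties and the variables $Y_j$ contribute $O(\ell^7v_{j_+}/\bar m)=o(w)$ in expectation. Altogether,

$$E\|\theta^*-\theta\|_2^2\le(1+o(1))\big\{P(A)\,R_I+P(A^c)\,\mathcal E(\pi)\big\}+o(v_*+w).\tag{20}$$

After passing to a subsequence, either $\pi$ is visible or it has no visible subsequence. In the first case (18) and (11) give $P(A^c)\mathcal E(\pi)\lesssim v_*L^{r-1}=o(v_*)$. In the second, Proposition 9 gives $\mathcal E(\pi)\le W+o(v_*+w)$. In both cases the expression in braces is at most $\max(R_I,W)+o(v_*+w)$. This proves (a).

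Every body contains $0$, and $r$ can be taken arbitrarily close to one. So (a) and (c) show that $\theta^*$ is adaptive.

### 5.2. Lower bound

The bound $R_I$ is immediate. We must show that $R_m(\hat\theta,\Theta)\ge W^\flat-o(v_*+w)$.

Let $F=\{\|\hat\theta\|_2^2\ge v_*/L\}$. Adaptivity and Markov's inequality give

$$\sup_{V\in\mathcal V_m}P_{0,V}(F)\le e^{-(1-o(1))t^2/2}.$$

Suppose $V\in\mathcal V_m$ and a law $P$ for the data satisfy, for some fixed $\delta'>0$,

$$P\big\{\log(dP/dP_{0,V})\le(1-\delta')t^2/2\big\}\to1.\tag{21}$$

Then $P(F)\le e^{(1-\delta')t^2/2}P_{0,V}(F)+o(1)\to0$. Thus $\hat\theta$ is negligible under $P$, and its loss is asymptotically the energy of the signal.

*Outside the critical case.* Take a feasible $\theta$ with $\|\theta\|_2^2\ge W_0-o(v_*+w)$. We may suppose it supported on $\mathcal J$: lower levels carry $o(v_*)$ because $|\mu_{jk}|\le t$, and higher levels are covered by (11). Fix $\delta\in(0,1)$ and let

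$$z_{jk}=\sqrt{1-\delta}\,\frac{\mu_{jk}}t\,Z+\Big(1-(1-\delta)\frac{\mu_{jk}^2}{t^2}\Big)^{1/2}Z_{jk},$$

with $Z$ and the $Z_{jk}$ independent standard normal. By Cauchy–Schwarz and feasibility,

$$\frac m{t^2}\Big(\sum a_{jk}\mu_{jk}\Big)^2\le\sum_{j\in\mathcal J}2^j\sum_ka_{jk}^2.$$

Also $m\le\delta2^j$ on $\mathcal J$ for small $\epsilon$. Hence (2) holds.

Adding the signal $(1-\delta)\theta$ amounts to shifting $Z$ by $\sqrt{1-\delta}\,t$. The log likelihood ratio is therefore $N(b^2/2,b^2)$ under $P=P_{(1-\delta)\theta,V}$, with $b^2\le(1-\delta)t^2$. So (21) holds, and the risk at $(1-\delta)\theta$ is at least $(1-\delta)^2W_0-o(v_*+w)$. Let $\delta\to0$.

*The critical case.* Fix a family $(\nu_i)$ as in (19). Divide each corresponding level $j=\lfloor j_*\rfloor+i$ into $\lceil m\rceil+1$ blocks whose sizes differ by at most one. Let the noise be identical inside each block and otherwise independent. The blocks have size at most $2^j/m$ for small $\epsilon$, so (2) holds.

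Let $\mu_j$ be constant on blocks, with independent values drawn from $\nu_i$, and put $\mu_j=0$ at other levels. Let $P$ be the resulting marginal law of the data. The log likelihood ratio is a sum of i.i.d. terms on each level. Divided by $L$, it converges in probability to $\kappa\sum I(\nu_i)<\tau$, which gives (21).

By the law of large numbers, $\theta\in\Theta$ with probability tending to one, and $\|\theta\|_2^2/v_*\to\sum\bar v_i|\nu_i|_2^2$ in probability. Hence

$$R_m(\hat\theta,\Theta)\ge E\big[\|\hat\theta-\theta\|_2^2;\ \theta\in\Theta,\ F^c\big]\ge v_*\Big(\sum_i\bar v_i|\nu_i|_2^2-o(1)\Big).$$

Taking the supremum over $(\nu_i)$ proves (b). ∎

### 5.3. The corollaries

An estimator with risk $O(R_I)$ on every body is adaptive. Parts (b) and (c) then force $\bar m\gtrsim L^\chi$ for every body, and $\chi$ is arbitrarily large when $p<2$ and $s$ is near $\beta\Delta$. The converse follows from (a) and (c). This proves Corollary 2.

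If $m=0$, no sequence is visible, and $W\asymp w\asymp v_*L^r$. By (16) and Proposition 9, the default rules have risk at most

$$(1+o(1))\mathcal E(\pi)+\epsilon^{2-o(1)}\le(1+o(1))W.$$

They are adaptive because $\mathcal E=0$ at $\theta=0$. Part (b) completes the proof of Corollary 3.

## 6. Remarks

1°. *The order of the price is already forced by known, stationary noise.* Take $j=\lfloor j^\dagger\rfloor$ and $b=\lfloor2^{j-1}/\bar m\rfloor$. Let $B$ be the circulant matrix with entries $(1-|k-k'|/b)_+$, where distance is measured cyclically. It is the correlation matrix of a moving average, and $\|B\|=b$. Put $V_j=(I+B)/2$, with independent noise elsewhere. Then $V\in\mathcal V_m$. Since $V\ge I/2$, the minimax risk for this $V$ still has order $v_*$.

Take $\mu_{jk}=ct(1-|k|/b)_+$ if $p\le2$, and $\mu_{jk}=ct/\sqrt{\bar m}$ if $p>2$. The first is a multiple of a column of $B$, and the second is its leading eigenvector. In both cases $\mu_j^TV_j^{-1}\mu_j\lesssim c^2t^2$, and for $c\le1$ the signal lies in $\Theta$ with energy of order $c^2w$.

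Now suppose only that an estimator, which may know $V$, has risk at most $\epsilon^\delta v_*$ at zero for some $\delta>0$. Taking $c$ small in the argument of Section 5.2 shows that its maximum risk over $\Theta$ is at least of order $v_*+w$. So the order in Theorem 1(c) must be paid even to adapt between $\Theta$ and one smoother body.

2°. *Scope.* The theorem concerns the worst case over $\mathcal V_m$. For a particular known $V$, the minimax risk may be smaller than $R_I$. The level variances and the bound $m$ are assumed known, and the zone $s\le\beta\Delta$ is not treated. The tuning constants in Section 1.2 were chosen to simplify the asymptotic proof, not for practical use.

## Appendix

### Proof of Lemma 7

Use the identity rule for $j\le j_*$, and $\eta_a$ with $a=\lceil j-j_*\rceil$ for $j>j_*$. In the first range $N_j=2$. In the second, (15) gives $N_j\lesssim a^2\rho_j^{\bar p}+e^{-(a-1)^2/2}$.

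So this rule has maximum risk $O(v_*)$. Also, the sum of $v_jN_j$ over $|j-\lfloor j_*\rfloor|>K$ is $O(2^{-cK}v_*)$. Independent signs $\mu_{jk}=\pm1$ on level $\lfloor j_*\rfloor$ give $R_I\gtrsim v_*$.

It remains to treat the levels $j=\lfloor j_*\rfloor+i$, $|i|\le K$, for a sequence $\theta^\epsilon\in\Theta$. Pass to a standard subsequence along which the empirical laws of the $\mu_j$ converge weakly to laws $\nu_i$. By Fatou's lemma, $\|(|\nu_i|_p/\bar\rho_i)_i\|_q\le1$.

Let $b(\nu)$ be the Bayes risk for estimating $X\sim\nu$ from $X+Z$. The Bayes rule differs from the identity by a function that is square integrable under the law of $X+Z$. Hence $b(\nu)$ is the infimum of the integrated risks of rules $x+\psi(x)$ with $\psi$ smooth and compactly supported.

Such a rule has a bounded continuous risk function, and $\psi$ is a uniform limit of members of $\Psi$. Since $\lambda\ell^2\to0$,

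$$\limsup\ \min_{g\in\mathcal G}\{R_j(g)+3\lambda N_j(g)\}\le b(\nu_i).$$

We finish by showing that $\sum\bar v_ib(\nu_i)\le\liminf R_I/v_*$. First, $b$ is weakly continuous. Indeed $b(\nu)=1-\int f'^2/f$ with $f=\phi*\nu$. The integrand is dominated by $\int(x-\mu)^2\phi(x-\mu)\,\nu(d\mu)$, which has integral one, so generalized dominated convergence applies.

By clipping and shrinking, we may therefore assume that the $\nu_i$ have bounded support and satisfy the norm constraint strictly. Draw the $\mu_{jk}$ independently from $\nu_i$ on these levels, and set the others to zero. Then $\theta\in\Theta$ with probability tending to one.

Any estimator may be clipped to the range of this prior, after which its loss is $O(v_*)$. Hence $R_I\ge\sum v_jb(\nu_i)-o(v_*)$. Letting $K\to\infty$ completes the proof. ∎

### Proof of Proposition 9

Suppose that $\pi$ has no visible subsequence. Then, for any choice of test functions,

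$$S=O(L+G_+)\quad\Longrightarrow\quad G\le(1+o(1))t^2/2.\tag{22}$$

The choice may depend on $\epsilon$, so the bounds deduced below are uniform over $\mathcal J$. On unused levels we take $f_j=0$. By (11), levels outside $\mathcal J$ may be ignored.

1°. *Quadratic tests.* Let $j\in\mathcal J$ and $H=H_{j,a}$, and note that $a=o(t)$. For $\mu>a$,

$$EH(\mu+Z)\ge H(\mu)-E\big(Z-(t_j-\mu)_+\big)_+.$$

The last term is $O(\epsilon^c)$ if $\mu\le t_j/2$. Otherwise it is at most $1/2=o(H(\mu))$. By symmetry and Jensen's inequality,

$$F_j:=EH(X_j+Z)^2\ge(1-o(1))EH(X_j)^2-O(\epsilon^c).\tag{23}$$

If $a=0$ and $|\mu|\le t_j/2$, then $EH(\mu+Z)^2\ge1+\mu^2-O(\epsilon^c)$. If $|\mu|>t_j/2$, an added $1$ is absorbed by the factor $1-o(1)$. So for $a=0$,

$$F_j\ge1+(1-o(1))e_j-O(\epsilon^c).\tag{24}$$

For $f=uH^2/2$ we have $f'^2\le u^2H^2$. Using $\phi(a+y)\le e^{-a^2/2}\phi(y)$ for $y\ge0$, and $H(x)\le|x|$, we also have

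$$\log Ee^{f(Z)}\le\min\big\{e^{-a^2/2}(1-u)^{-1/2},\ -\tfrac12\log(1-u)\big\}.\tag{25}$$

2°. *Removing small values, outside the critical case.* We choose $a$ so that

$$me^{-a^2/2}=o(L),\qquad\sum_{j\in\mathcal J}v_jE(X_j^2\wedge a^2)=o(v_*+w).\tag{26}$$

If $\kappa=0$, take $a=0$.

If $0<\kappa<\infty$, then $p<2$, and we take $a=\lceil\ell\rceil$. By (8) the sum in (26) is $O(v_*\ell^2)$, whereas $w\asymp v_*L^{r(1-1/\chi)}$ with $\chi>1$.

If $\kappa=\infty$, first test a single level with $a=0$ and $u\sim\sqrt{L/m}$. By (25), $G\ge mu(F_j-1)/2-O(L)$. Also $S\le mu^2F_j=O(L+G_+)$. So (22) and (24) give $e_j\lesssim\sqrt{L/m}$ on $\mathcal J$. Now take $a=\lceil\log(m/L)\rceil$. The first part of (26) is clear, and (8) bounds the sum by a multiple of $v_*a^2(L/m)^{(1-\vartheta)/2}=o(v_*)$.

3°. *Proof of (i) outside the critical case.* With this $a$, use $uH_{j,a}^2/2$ on a set $\mathcal K\subset\mathcal J$ of bounded cardinality, with $u$ tending to a fixed number in $(0,1)$. By (25) and (26),

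$$G\ge\frac u2\,m\sum_{j\in\mathcal K}F_j-o(L),\qquad S\le m\sum_{j\in\mathcal K}F_j=O(L+G_+).$$

Apply (22) and (23), and then let the limit of $u$ tend to one. This gives

$$m\sum_{j\in\mathcal K}EH_{j,a}(X_j)^2\le(1+o(1))t^2.\tag{27}$$

Consider $\sum_{j\in\mathcal J}v_jEH_{j,a}(X_j)^2$. By (27) for single levels, and the bound $H_{j,a}\le t_j$, the levels below $j^\dagger-K$ contribute $O(2^{-\beta K}w)$. By (11), those above $j^\dagger+K$ contribute $O(2^{-cK}w)$.

On the remaining levels, let $\mu_{jk}$ be the $(k-1)2^{-j}$ quantile of $H_{j,a}(X_j)$, with $\mu_{j1}=0$. The empirical law of $\mu_j$ is stochastically smaller than the law of $H_{j,a}(X_j)$, and their second moments differ by at most $t_j^22^{-j}$. By (27), these vectors are feasible for $W_0$ after multiplication by $1-o(1)$.

Letting $K\to\infty$ gives $\sum_{j\in\mathcal J}v_jEH_{j,a}(X_j)^2\le W_0+o(w)$. Since $|x|\wedge t_j=H_{j,a}(x)+|x|\wedge a$, Minkowski's inequality and (26) prove (i).

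4°. *Proof of (i) in the critical case.* Here $j^\dagger=j_*+O(1)$ and $w\asymp v_*$. Testing one level with $a=0$ and $u\to1/2$ gives $e_j=O(1)$ on $\mathcal J$. Thus $\mathcal E(\pi)=O(v_*)$, and the levels $j=\lfloor j_*\rfloor+i$ with $|i|>K$ contribute $O(2^{-cK}v_*)$.

For $|i|\le K$, pass to a subsequence along which $e_j\to\bar e_i$ and $\pi_j$ converges weakly. We claim that there are symmetric laws $\nu_i$ with

$$|\nu_i|_2^2=\bar e_i,\qquad\big\|(|\nu_i|_p/\bar\rho_i)_i\big\|_q\le1,\qquad\kappa\sum_iI(\nu_i)\le\tau.\tag{28}$$

If $p>2$, take the weak limits. The first two assertions follow from uniform integrability and Fatou's lemma. By the Donsker–Varadhan formula, $I(\nu_i)$ is the supremum of $Ef(X+Z)-\log Ee^{f(Z)}$, with $X\sim\nu_i$, over compactly supported Lipschitz $f$. By symmetry and convexity, even $f$ suffice. Each such $f$ is a uniform limit of even members of $\Psi$ with bounded Lipschitz constants. For these $S=O(m)=O(L)$, and (22) gives the third assertion.

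If $p=2$, take $\nu_i=N(0,\bar e_i)$. The norm constraint holds because $e_j\le|\pi_j|_2^2$. On each level with $\bar e_i>0$, use the quadratic test with $a=0$ and $u\to\bar e_i/(1+\bar e_i)$. Again $S=O(L)$. By (24) and (25), that level contributes to $G/m$ at least

$$\tfrac12\{\bar e_i-\log(1+\bar e_i)\}-o(1)=I(\nu_i)-o(1).$$

So (22) gives (28).

Finally, a family satisfying (28) can be approximated by families allowed in (19). Mix each $\nu_i$ with a small mass at zero. By convexity of $I$, the information constraint becomes strict. Then clip at a high level and shrink slightly, which makes the norm constraint strict.

The information constraint remains strict. Indeed $I(\nu)$ equals $|\nu|_2^2/2$ minus the mutual information of $X$ and $X+Z$, and mutual information is weakly lower semicontinuous. Hence $v_*\sum\bar v_i\bar e_i\le W^\flat$. Letting $K\to\infty$ proves (i).

5°. *Proof of (ii).* If $\pi$ is feasible in (3), the Donsker–Varadhan inequality gives $G\le m\sum I(\pi_j)\le t^2/2$. So $\pi$ has no visible subsequence. Since $|\pi_j|_\infty\le t$, we also have

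$$\sum_jv_j|\pi_j|_2^2\le(1+o(1))\mathcal E(\pi)+o(v_*).$$

By (i), $W=O(v_*+w)$ and $W\le W^\flat+o(v_*+w)$.

Conversely, $W\ge W_0\asymp w$ in all cases. In the critical case, each family in (19) is feasible in (3) for small $\epsilon$. So the supremum in (19) is finite, and $W\ge W^\flat-o(v_*)$. ∎

## References

Abramovich, F. and Silverman, B. W. (1998). Wavelet decomposition approaches to statistical inverse problems. *Biometrika* **85**, 115-129.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643-689.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101-126.

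Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90**, 1200-1224.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Johnstone, I. M. (1999). Wavelet shrinkage for correlated data and inverse problems: adaptivity results. *Statist. Sinica* **9**, 51-83.

Johnstone, I. M. and Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* **3**, 187-199.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59**, 319-351.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

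Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512-2546.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166-187.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24**, 466-484.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
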